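# Quantization-Based Optimization: The Critical Quantization Step Is log log t / log t

Claude

*Autonomous unpublished manuscript*

## Abstract

In this study, we determine how fast the quantization step may decrease in a local random search that compares quantized objective values. Earlier work derived the schedule $C/\log t$ from a Langevin model. We show that this schedule fails, for every $C$, on every Lipschitz objective with positive critical depth $D$. With plain rounding, every deterministic monotone schedule fails. When the quantization error is white noise, or is randomized by dither, the step $c\log\log t/\log t$ gives global convergence for $c>D$ and fails for $c<D$. For Morse and piecewise affine objectives, we also find the second-order term and show that the third depends on more than $D$. The same theorem gives a sharp convergence criterion for threshold accepting with local moves.

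## 1 Introduction

A local search must accept some uphill moves to find a global minimum, and the basic question is how quickly it may withdraw them. For simulated annealing on a finite space, Hajek [9] proved that the temperature $c/\log t$ works exactly when $c$ is at least the critical depth. Holley, Kusuoka and Stroock [10] found the same threshold for diffusions. Seok and Cho [14] replaced the Metropolis test by a comparison of rounded objective values. They modeled the rounding error as white noise and the search as a Langevin diffusion, and concluded that the quantization step $C/\log(t+2)$ suffices for Lipschitz objectives. Their later paper [15] uses a Langevin model with a different noise level.

A comparison of rounded values never accepts a rise larger than one quantization step. It shares this feature with threshold accepting [5, 13], for which less is known. Althöfer and Koschnick [1] proved that good thresholds exist on finite spaces, without constructing them. Gerber and Bornn [7] proved convergence on continuous domains when the candidate density is bounded below on the whole domain, so that no barrier has to be climbed. The theory of general acceptance probabilities [2, 11] concerns discrete spaces. Li [12] obtains a Langevin limit for noisy comparisons when the move size tends to zero. To our knowledge, no sharp schedule was known for quantized comparison or for threshold accepting with local moves of a fixed size.

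In this study, we analyze the search itself, with no diffusion approximation. The intuition is that, at quantization step $1/Q$, a barrier of height $D$ requires about $DQ$ uphill moves, each into a layer of volume about $1/Q$. The effective inverse temperature is therefore about $Q\log Q$. We prove this with matching bounds and derive the critical schedule. The search is not reversible, so we work with excursions between neighborhoods of minima, as in Freidlin–Wentzell theory [6], and with balance of flow across cuts, an idea used for finite chains by Connors and Kumar [4]. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Definitions for the objective function

**Assumption 1.** The domain $\mathcal X\subset\mathbf R^n$ is compact and convex with nonempty interior. The objective $f:\mathcal X\to[0,\infty)$ is $L$-Lipschitz, with $L\ge1$ and $f^*=\min f$. The search radius $r>0$ is fixed.

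**Definition 1.** A *path* is a finite sequence in $\mathcal X$ whose consecutive points are at distance at most $r$. Its *height* is the largest value of $f$ on it. Let $H(x)$ be the infimum of the heights of paths from $x$ to a global minimizer. The *critical depth* is
$$D=\sup_{x\in\mathcal X}\big(H(x)-f(x)\big).$$

If candidates may come from the whole domain, then $D=0$. Our lower bounds concern $D>0$, the case in which hill climbing is needed.

**Definition 2.** Let $\nu(J)=\operatorname{vol}f^{-1}(J)$. We call $f$ *regular* if there are a finite nonempty set $\mathcal S\subset\mathbf R$ and constants $C,\theta\ge0$ such that, outside $\mathcal S$, the measure $\nu$ has a density at most $C\operatorname{dist}(\cdot,\mathcal S)^{-\theta}$.

Morse functions and functions with finitely many affine pieces are regular (Appendix B). We need regularity only for second-order statements.

### 2.2 Primitive algorithm

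A *schedule* is a deterministic nondecreasing sequence $0<Q_t\to\infty$. The quantization step is $1/Q_t$.

> **Algorithm 1: Local random search with a quantized test**
>
> For $t=0,1,2,\dots$:
> 1. Draw $Y_t$ uniformly from the ball $B(X_t,r)$.
> 2. If $Y_t\in\mathcal X$ and the test accepts, set $X_{t+1}=Y_t$. Otherwise set $X_{t+1}=X_t$.

Write $u=Q_t(f(Y_t)-f(X_t))$ for the proposed rise in units of the step. For $\alpha\ge0$, let $a_\alpha(u)$ equal $1$ for $u\le0$, $(1-u)^\alpha$ for $0<u\le1$, and $0$ for $u>1$.

**Definition 3.** A search has *bounded error* if its test always accepts when $u<-1$ and always rejects when $u>1$. In between, the test may be randomized and may depend on the whole past. Such a search has *order $\alpha$* if, for a constant $\Lambda\ge1$, its acceptance probability given the past and $Y_t$ lies between $\Lambda^{-1}a_\alpha(u)$ and $\Lambda a_\alpha(u)$.

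The following four tests have bounded error. The variables $\xi,\xi'$ are independent, uniform on $[0,1]$, and drawn afresh at each step.

| Test | Accept if | Order |
|---|---|---|
| Plain rounding [14] | $\lfloor Q_tf(Y_t)+\frac12\rfloor\le\lfloor Q_tf(X_t)+\frac12\rfloor$ | none |
| Threshold accepting [5] | $u\le1$ | $0$ |
| Rounding with shared dither [8] | $\lfloor Q_tf(Y_t)+\xi\rfloor\le\lfloor Q_tf(X_t)+\xi\rfloor$ | $1$ |
| White noise error, as assumed in [14] | $Q_tf(Y_t)+\xi'\le Q_tf(X_t)+\xi$ | $2$ |

For $0\le u\le1$, the last two tests accept with probability $1-u$ and $(1-u)^2/2$, respectively.

**Definition 4.** The search *converges* if $f(X_t)\to f^*$ in probability for every initial law. It is *trapped* if there are $m>f^*$ and a nonempty relatively open set $U\subset\mathcal X$ such that
$$\mathbb P(X_0\in U)>0\quad\Longrightarrow\quad\mathbb P\big(f(X_t)\ge m\text{ for all }t\big)>0 .$$

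For a unique minimizer, convergence is weak convergence to that point. For a trapped search, even the best value seen stays away from $f^*$ with positive probability.

## 3 Analysis of the algorithm

### 3.1 Fundamental dynamics of the algorithm

For $Q\ge16$, define the effective inverse temperature and its error term by
$$\beta(Q)=Q\big(\log Q+(\alpha+1)\log\log Q\big),\qquad
E(Q)=\begin{cases}Q&\text{if $f$ is regular},\\ Q\log\log Q&\text{otherwise.}\end{cases}$$
We write $\beta=\beta(Q)$. The symbol $\Gamma$ denotes a factor $e^{CE(Q)}$, where $C$ depends only on $\mathcal X,f,r,\alpha,\Lambda$ and may change from line to line. A search is *frozen at $Q$* if it runs with $Q\le Q_t\le Q+1$ for all $t$, in place of a schedule.

Tile $\mathbf R^n$ by closed cubes of diameter $r$. Let $K_1,\dots,K_M$ be those intersections with $\mathcal X$ that have nonempty interior. These convex *cells* cover $\mathcal X$. Let $z_j$ minimize $f$ on $K_j$, and put $m_j=f(z_j)$ and $A_j=K_j\setminus\bigcup_{i<j}K_i$. We define the *floors* by
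$$N_j=\{x\in A_j:\ f(x)\le m_j+1/\log Q\},\qquad N=\bigcup_jN_j,$$
and let $\sigma=\min\{t\ge1:X_t\in N\}$.

The next two lemmas give matching bounds for the probability of a climb.

**Lemma 1.** *Let the search have order $\alpha$, or let it have bounded error and put $\alpha=0$. If $Q$ is large and $Q_t\ge Q$ for all $t$, then for every starting point and every $h$,*
$$\mathbb P\Big(\max_{t\le\sigma}f(X_t)\ge h\Big)\le\Gamma e^{-\beta(h-f(X_0))}.$$

**Lemma 2.** *Let a search of order $\alpha$ be frozen at a large $Q$, and put $\rho=1/(8LQ)$. Let $x,x'\in\mathcal X$ satisfy $|x-x'|\le r$. There is an integer $\ell\le CQ$ such that, whenever $|X_0-x|\le\rho$,*
$$\mathbb P\big(|X_\ell-x'|\le\rho\big)\ge\exp\big(-\beta\,(f(x')-f(x))_+-CQ\big).$$

A route to the global minimum may rise and fall many times. Nevertheless, only the critical depth determines the time scale.

**Theorem 3.** *Fix a sufficiently small $\varepsilon>0$, and let $T_\varepsilon$ be the first time at which $f(X_t)\le f^*+\varepsilon$. A search of order $\alpha$ frozen at a large $Q$ satisfies $\mathbb ET_\varepsilon\le\Gamma e^{\beta D}$ from every starting point. If $D>0$, it satisfies $\mathbb ET_\varepsilon\ge\Gamma^{-1}e^{\beta D}$ from every point of a fixed nonempty relatively open set.*

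### 3.2 Weak convergence of the algorithm

Our main result is an analogue of Hajek's criterion. All series run over the times with $Q_t\ge16$.

**Theorem 4.** *There is a constant $C=C(\mathcal X,f,r,\alpha,\Lambda)$ such that the following hold for every search of order $\alpha$ and every schedule.*

1. *If $\sum_t\exp\big(-D\beta(Q_t)-CE(Q_t)\big)=\infty$, the search converges.*
2. *If $D>0$ and $\sum_t\exp\big(-D\beta(Q_t)+CE(Q_t)\big)<\infty$, the search is trapped.*

Solving for the step gives the critical schedule.

**Theorem 5.** *Let $D>0$, and let the search have order $\alpha$.*

1. *Suppose $1/Q_t=c\log\log t/\log t$ for large $t$. The search converges if $c>D$ and is trapped if $c<D$.*
2. *Suppose $f$ is regular and, for large $t$,*
$$\frac1{Q_t}=D\,\frac{\log\log t+\alpha\log\log\log t+A}{\log t}.\tag{1}$$
*There is $A_0$ such that the search converges if $A>A_0$ and is trapped if $A<-A_0$.*

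Thus threshold accepting, shared dither and white noise have the same leading constant, and they differ in the second term. No other design of the quantization error removes the factor $\log\log t$.

**Theorem 6.** *Let $D>0$. There is $d_0=d_0(\mathcal X,f,r)>0$ such that every bounded-error search with $\sum_t\exp(-d_0Q_t\log Q_t)<\infty$ is trapped. This holds whenever $1/Q_t=o(\log\log t/\log t)$, and in particular for $1/Q_t=C/\log(t+2)$ with any $C>0$.*

For plain rounding, slowing down does not help.

**Theorem 7.** *If $D>0$, the search with plain rounding is trapped under every schedule.*

Theorem 6 of [14] assumes that the search follows a Langevin equation. The results above show that its conclusion does not transfer to the search with local moves, even when the error is exactly white noise. Algorithm 1 of [14] instead doubles $Q$ at each acceptance. That rule needs no further analysis here, since its total ascent after $k$ acceptances is at most $2^{1-k}/Q_0$.

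## 4 Example

The expansion (1) cannot be continued with a constant that depends only on the depth. Let $\mathcal X=[0,4]$ and $r=1$. For $L\ge2$, let $f_L$ be the piecewise affine function through
$$(0,1),\quad(1,1),\quad(1+1/L,\,2),\quad(3,2),\quad(4,0).$$
The plateau at height $2$ is wider than $r$, so $D=1$ for every $L$.

**Theorem 8.** *For every $A$ there is an $L$ such that threshold accepting, shared dither and the white noise test, each run with its schedule (1), are trapped on $f_L$.*

By Theorem 5, a larger value of $A$ succeeds on the same $f_L$.

## 5 Conclusion

We have shown that local search with a randomized quantized test anneals at inverse temperature $Q(\log Q+(\alpha+1)\log\log Q)$, up to $O(E(Q))$. Its critical step is $D\log\log t/\log t$ to first order. No bounded-error test improves this order, and plain rounding admits no convergent schedule when $D>0$. These results concern continuous domains and a fixed search radius. We have not treated shrinking radii, or the second-order term for Lipschitz objectives that are not regular.

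---

# Appendix

## A Notations

- $\Delta=1/Q$, $\delta=1/\log Q$ and $\lambda=\beta/Q$, so that $e^{-\lambda}=\Delta\delta^{\alpha+1}$.
- $c$ and $C$ denote positive constants depending only on $\mathcal X,f,r,\alpha,\Lambda$, unless they name a parameter of a schedule.
- For large $Q$ we have $\beta\delta\le2Q$. The factor $\Gamma=e^{o(\beta)}$ absorbs $e^{\beta\delta}$ and every fixed power of $Q$.
- Our hypotheses are preserved by conditioning on the past. We therefore apply the lemmas from any time, conditionally on the history up to that time.

## B Auxiliary Lemmas

**Lemma A1 (descent).** *There is $c_0>0$ with the following property. Suppose a bounded-error search has $X_t\in K_j$ and $f(X_t)\ge m_j+s$, where $2/Q_t<s\le1$. With conditional probability at least $c_0s^n$, the point $X_{t+1}$ lies in $A_j$ and satisfies $f(X_{t+1})\le m_j+s/2$.*

*Proof.* Contracting $K_j$ toward $z_j$ shows that $\operatorname{int}K_j\cap B(z_j,s/(2L))$ has volume at least $cs^n$. Each point of this set is within distance $r$ of $X_t$ and is lower by at least $s/2>1/Q_t$. It is therefore accepted if proposed. ∎

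Taking $s=\delta$ shows that, if $Q_t\ge Q$, the search enters $N$ from outside with probability at least $c_0\delta^n$ per step. Hence
$$\mathbb E\sigma\le\mathbb E\sigma^2\le\Gamma.\tag{2}$$

A *base level* is a number $m\in\{m_1,\dots,m_M\}$. A *gap* for $m$ is a number $\gamma\in(0,1]$ such that no $m_j$ lies in $(m,m+\gamma)$.

**Lemma A2 (deepest well).** *Let $D>0$. There are a base level $m>f^*$, a gap $\gamma\le D$, and a nonempty relatively open set $U\subset\{f\le m+\gamma/8\}$ with the following properties.*

1. *A path that starts in $U$ and stays below $m+D$ satisfies $f\ge m$ throughout.*
2. *A search started in $U$ stays in $U$ up to any prescribed finite time with positive probability.*

*Proof.* For $x\in K_j$ we have $H(x)\le\max(f(x),H(z_j))$, so $H(x)-f(x)\le H(z_j)-m_j$. Hence $D=H(z_j)-m_j$ for some $j$. Put $m=m_j$. Then $m>f^*$, since otherwise $H(z_j)=m_j$. Choose a gap $\gamma\le D$ and let
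$$U=\{x\in\mathcal X:|x-z_j|<\min(r/2,\gamma/(8L))\}.$$

Let $x$ lie on a path as in (1) of the lemma. Then $H(x)\ge m+D$, since otherwise concatenation would give $H(z_j)<m+D$. Thus $f(x)\ge H(x)-D\ge m$.

For the second property, while $X_t\in U$ the candidate lies in $U$ with a fixed positive probability. In that case $X_{t+1}\in U$, whatever the test decides. ∎

To prove trapping, it therefore suffices to find a time $t_0$ such that, given $X_{t_0}\in U$, the conditional probability of ever reaching level $m+D$ is at most $1/2$.

**Regularity of the examples.** If $f$ has finitely many affine pieces, each constant piece contributes an atom to $\nu$, and each other piece contributes a bounded density.

Now let $f$ be $C^2$ near $\mathcal X$ with nondegenerate critical points. Let $\mathcal S$ consist of $f^*$ and the critical values on $\mathcal X$. Then $|\nabla f|\ge c\operatorname{dist}(f,\mathcal S)$ on $\mathcal X$. Let $J$ be an interval at distance at least $s\in(0,1]$ from $\mathcal S$. Cover $f^{-1}(J)$ by $Cs^{-n}$ balls of radius $c's$ centered in it. If $c'$ is small, then on each ball the derivative of $f$ in a fixed direction is at least $cs/2$. Fubini's theorem gives $\nu(J)\le Cs^{-2}|J|$.

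## C Proofs of the Lemmas and Theorem in Section 3.1

### C.1 Proof of Lemma 1

We construct an increasing function $\psi$, with average slope close to $\beta$, such that $e^{\psi(f(X_t))}$ is a supermartingale outside $N$.

**Construction.** Put
$$d(v)=\min\big(1,\max(\delta,\operatorname{dist}(v,\{m_1,\dots,m_M\}))\big),$$
$$\varphi(u)=(1-u)^\alpha e^{\lambda u}+e^{\lambda/2},\qquad\Phi(b)=\int_{(b,b+\Delta]}\varphi\big(Q(v-b)\big)\,\nu(dv).$$
Let $\Phi^*$ be a measurable function, chosen below and possibly infinite, with $\Phi^*(v)\ge\Phi(b)$ for all $b\in[v-\Delta,v]$. For a large constant $B$, define
$$w(v)=2\log\Big(1+\frac{B\,\Phi^*(v)}{d(v)^n}\Big),\qquad\psi(b)=\int_{f^*}^b\Big(\sqrt Q+Q\,(\lambda-w(v))_+\Big)dv .$$

**Drift.** Suppose $X_t\in A_j\setminus N_j$, and put $b=f(X_t)$. Then $b\ge m_j+d(b)$. We bound the conditional mean of $e^{\psi(f(X_{t+1}))-\psi(b)}-1$.

By Lemma A1, the objective drops by at least $\delta/2$ with probability at least $c_0d(b)^n$. Since $\psi'\ge\sqrt Q$, downhill moves contribute at most
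$$-c_0d(b)^n\big(1-e^{-\delta\sqrt Q/2}\big)\le-\tfrac12c_0d(b)^n.$$

On $[b,b+\Delta]$ we have $d\le2d(b)$, and therefore
$$w\ge w_0:=2\log\big(1+B\Phi(b)/(2d(b))^n\big).$$
With $\mu=(\lambda-w_0)_+$, this gives $\psi(b+u\Delta)-\psi(b)\le Q^{-1/2}+\mu u$ for $0\le u\le1$.

If $\mu=0$, uphill moves contribute at most $2Q^{-1/2}\le\frac12c_0\delta^n\le\frac12c_0d(b)^n$.

If $\mu>0$, then
$$(1-u)^\alpha e^{\mu u}\le e^{-w_0/2}\varphi(u)\qquad(0\le u\le1).$$
This follows from the first term of $\varphi$ when $u\ge1/2$, and from the second when $u\le1/2$. Since $Q_t\ge Q$, a rise $u\Delta$ is accepted with probability at most $Ca_\alpha(u)$. Uphill moves thus contribute at most
$$Ce^{-w_0/2}\Phi(b)\le C(2d(b))^n/B\le\tfrac12c_0d(b)^n,$$
once $B$ is large enough. In both cases the drift is nonpositive.

**Growth of $\psi$.** On $\mathcal R=[f^*,\max f]$ we have
$$\psi(b')-\psi(b)\ge\beta(b'-b)-Q\int_{\mathcal R}\min(\lambda,w)\qquad(b\le b').\tag{3}$$
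Moreover, $w\le C+2\log(1+\Phi^*)+2n\log(1/d)$, and $\int_{\mathcal R}\log(1/d)\le C$.

For general $f$, we use
$$\max_{[0,1]}\varphi\le Ce^\lambda\lambda^{-\alpha}\le CQ\log Q$$
and take $\Phi^*(v)=CQ\log Q\cdot\nu([v-\Delta,v+\Delta])$. Fubini's theorem gives $\int\Phi^*\le C\log Q$. By Jensen's inequality, $\int_{\mathcal R}\log(1+\Phi^*)\le C\log\log Q$.

For regular $f$, we use
$$\int_0^1\varphi\le Ce^\lambda\lambda^{-\alpha-1}+e^{\lambda/2}\le CQ.$$
We take $\Phi^*(v)=C\operatorname{dist}(v,\mathcal S)^{-\theta}$ when $\operatorname{dist}(v,\mathcal S)\ge2\Delta$, and $\Phi^*(v)=\infty$ otherwise. The first set contributes at most $C$ to the integral in (3), and the second at most $C\Delta\lambda\le C$.

In both cases, the subtracted term in (3) is at most $CE(Q)$.

**Conclusion.** The lemma is trivial if $h>\max f$ or $h\le f(X_0)+\Delta$. Otherwise, apply the maximal inequality to the nonnegative supermartingale $(e^{\psi(f(X_{t\wedge\sigma}))})_{t\ge1}$. Since $f(X_1)\le f(X_0)+\Delta$, the probability in question is at most
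$$e^{\psi(f(X_0)+\Delta)-\psi(h)}\le\Gamma e^{-\beta(h-f(X_0))}.\qquad∎$$

### C.2 Proof of Lemma 2

Let $K=\mathcal X\cap B((x+x')/2,r/2)$, with the ball closed. This convex set contains $x$ and $x'$ and has diameter at most $r$. It also contains a ball $B_0$ of radius $c$, obtained by contracting a fixed ball in $\mathcal X$ toward $(x+x')/2$. Contracting $B_0$ toward $x$ or $x'$ shows that
$$\Omega=K\cap B(x,\rho),\qquad\Omega'=K\cap B(x',\rho)$$
both have volume at least $cQ^{-n}$.

A rise of at most $(1-2\delta)\Delta$ has $u\le(1-2\delta)(1+\Delta)\le1-\delta$. It is therefore accepted with probability at least $\delta^\alpha/\Lambda$.

Put $g=f(x')-f(x)$. If $g\le\Delta/2$, require $X_1\in\Omega$ and $X_2\in\Omega'$. Both rises are at most $3\Delta/4$, so this event has probability at least $(c\delta^\alpha Q^{-n})^2$, which suffices.

Now let $g>\Delta/2$. Put $k=\lceil g/((1-3\delta)\Delta)\rceil$ and $b=g/k$, so that $\Delta/3\le b\le(1-3\delta)\Delta$. For $1\le i\le k$, let $J_i$ be the interval of length $\delta\Delta$ centered at $f(x)+(i-\frac12)b$, and put $\Omega_i=K\cap f^{-1}(J_i)$. We require the search to visit
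$$\Omega,\ \Omega_1,\ \dots,\ \Omega_k,\ \Omega'$$
at consecutive times. Each of these moves has length at most $r$ and rise at most $(1-2\delta)\Delta$.

To bound $\operatorname{vol}\Omega_i$, put $i'=\min(i,k+1-i)$ and $s=i'\Delta/12$. Then $J_i\subset[f(x)+s,f(x')-s]$, and $\vartheta=s/(Lr)\le1/2$. Let $z$ range over the equatorial disc of $B_0$ orthogonal to $x'-x$. The segments from $(1-\vartheta)x+\vartheta z$ to $(1-\vartheta)x'+\vartheta z$ form a cylinder in $K$ with cross-section at least $cs^{n-1}$.

Along each segment, $f$ starts at or below $f(x)+s$ and ends at or above $f(x')-s$. The part on which $f\in J_i$ therefore has length at least $|J_i|/L$. Hence
$$\operatorname{vol}\Omega_i\ge c\,\delta\Delta\,(i'\Delta)^{n-1},$$
and the move into $\Omega_i$ has conditional probability at least $ce^{-\lambda}(i'\Delta)^{n-1}$.

Since $j!/Q^j\ge e^{-Q}$ for every $j\ge0$, we have $\prod_{i=1}^k(i'\Delta)\ge e^{-2Q}$. Also $k\le(1+4\delta)gQ+1$ and $g\le Lr$, so $k\le CQ$ and $\lambda k\le\beta g+CQ$. Multiplying the $k+2$ conditional probabilities proves the lemma. ∎

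### C.3 Excursions from a base level

Fix a base level $m$ and a gap $\gamma$. Put
$$O=\{j:m_j\le m\},\qquad N_O=\bigcup_{j\in O}N_j,\qquad\tau=\min\{t\ge1:X_t\in N_O\}.$$
For $j\notin O$, let $G_j$ be the expected number of times $0\le t<\tau$ with $X_t\in N_j$. Throughout this subsection, the search has order $\alpha$ and is frozen at a large $Q$.

**Lemma A3.** *From every starting point, $G_j\le\Gamma e^{\beta D}$ and $\mathbb E\tau\le\Gamma e^{\beta D}$. If $X_0\in N_O$, then $G_j\le\Gamma e^{-\beta(m_j-m)}$.*

*Proof.* From a point within $\rho$ of $z_j$, the search enters $\operatorname{int}K_j\cap B(z_j,\rho)\subset N_j$ in one step with probability at least $cQ^{-n}$. Iterating Lemma 2 along a segment therefore gives a uniform positive chance of reaching $N_O$ in bounded time. In particular, $\mathbb E\tau$ and all $G_j$ are finite.

Put $g_j=G_je^{\beta m_j}$ and $\chi=\mathbf 1\{X_0\notin N_O\}$. For a nonempty index set $I$ disjoint from $O$, let
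$$h(I)=\min\big\{\max(f(x),f(x')):\ x\in K_i,\ x'\in K_j,\ i\in I,\ j\notin I,\ |x-x'|\le r\big\}.$$
Every cell containing a global minimizer has its index in $O$. A path from $z_i$, $i\in I$, to a global minimizer thus contains such a pair $x,x'$. Consequently,
$$h(I)\le m_i+D\qquad\text{for every }i\in I.\tag{4}$$

List the indices of the floors visited during $[0,\tau]$, in order of time. Let $n_{\rm in}$ and $n_{\rm out}$ count the consecutive pairs in this list that enter and leave $I$. Entries and exits alternate, so
$$n_{\rm out}\le n_{\rm in}+\chi.$$

During an entry, the search reaches height $h(I)$. Apply Lemma 1 at each visit before $\tau$ to a floor with index outside $I$. Such a visit can belong to $N_O$ only at time $0$. Hence
$$\mathbb En_{\rm in}\le\Gamma e^{-\beta h(I)}\Big(e^{\beta m}+\sum_{j\notin I\cup O}g_j\Big).$$

For the exits, let $(i,j,x,x')$ attain $h(I)$. From any $y\in N_i$, apply Lemma 2 to $(y,x)$, $(x,x')$ and $(x',z_j)$, and then take one step into $N_j$. The positive rises add up to at most
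$$f(x)-m_i+(f(x')-f(x))_+=h(I)-m_i.$$
So each visit to $N_i$ is followed, within $CQ$ steps and with conditional probability at least $\Gamma^{-1}e^{-\beta(h(I)-m_i)}$, by a visit to a floor with index outside $I$. If the visit to $N_i$ precedes $\tau$, the first such later visit occurs by time $\tau$ and completes an exit. Each exit is charged in this way at most $CQ$ times. Hence $\mathbb En_{\rm out}\ge\Gamma^{-1}e^{-\beta h(I)}g_i$.

Combining these estimates gives
$$\min_{i\in I}g_i\le\Gamma\Big(\chi e^{\beta h(I)}+e^{\beta m}+\sum_{j\notin I\cup O}g_j\Big).\tag{5}$$

Arrange the values $g_i$, $i\notin O$, in decreasing order $g_{(1)}\ge g_{(2)}\ge\cdots$, followed by a zero. Fix $j\notin O$. For each $k$ at least the rank of $j$, apply (5) to the set of the first $k$ indices. This set contains $j$, so (4) gives
$$g_{(k)}\le\Gamma\big(\chi e^{\beta(m_j+D)}+e^{\beta m}+Mg_{(k+1)}\big).$$
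After at most $M$ substitutions, we obtain $g_j\le\Gamma(\chi e^{\beta(m_j+D)}+e^{\beta m})$. This proves both bounds on $G_j$.

Finally, applying (2) after each floor visit gives
$$\mathbb E(\tau-\sigma)\le\Gamma\sum_{j\notin O}G_j,\tag{6}$$
and the bound on $\mathbb E\tau$ follows. ∎

**Lemma A4.** *Suppose $f(X_0)\le m+\gamma/2$. For every $t$ and every $h\ge\gamma$,*
$$\mathbb P\Big(\max_{s\le t}f(X_s)\ge m+h\Big)\le\Gamma e^{-\beta\gamma/2}+t\,\Gamma e^{-\beta h},\tag{7}$$
$$\mathbb P\big(\exists s\le t:\ f(X_s)\ge m+\gamma\text{ and }X_s,\dots,X_t\notin N_O\big)\le\Gamma e^{-\beta\gamma/2}.\tag{8}$$

*Proof.* By Lemma 1, outside an event of probability $\Gamma e^{-\beta\gamma/2}$, the search stays below $m+\gamma$ up to time $\sigma$. In that case $X_\sigma\in N_O$. It remains to bound the excursions that start in $N_O$.

Consider one such excursion, and restart time at its beginning. Apply Lemma 1 at its start and at each of its floor visits. By Lemma A3,
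$$\mathbb P\Big(\max_{s\le\tau}f(X_s)\ge m+h\Big)\le\Gamma e^{-\beta h}+\sum_{j\notin O}G_j\,\Gamma e^{-\beta(m+h-m_j)}\le\Gamma e^{-\beta h}.\tag{9}$$
Summing over at most $t$ starting times proves (7).

Let $\tilde\tau=\tau$ if the excursion reaches $m+\gamma$, and $\tilde\tau=0$ otherwise. By (2), (6), (9) and Lemma A3,
$$\mathbb E\tilde\tau\le(\mathbb E\sigma^2)^{1/2}\,\mathbb P(\tilde\tau>0)^{1/2}+\mathbb E(\tau-\sigma)\le a:=\Gamma e^{-\beta\gamma/2}.$$
Let $T=\Gamma e^{\beta D}$ be the uniform bound on $\mathbb E\tau$. Markov's inequality, applied twice, gives $\mathbb P(\tau>2k)\le(T/k)^2$. Hence
$$\mathbb P(\tilde\tau>k)\le\min(a/k,\ 9T^2/k^2)\qquad(k\ge1).$$

Outside the initial exceptional event, the event in (8) requires an excursion that starts at some time $t-k$, $k\ge1$, and has $\tilde\tau>k$. With $k_0=\lceil T^2e^{\beta\gamma}\rceil$, the sum of these probabilities is at most
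$$a(1+\log k_0)+9T^2/k_0\le\Gamma e^{-\beta\gamma/2},$$
because $\log k_0\le C\beta$. ∎

### C.4 Proof of Theorem 3

For the upper bound, apply Lemma A3 with $m=f^*$. For large $Q$ we have $N_O\subset\{f\le f^*+\varepsilon\}$.

For the lower bound, take $m,\gamma,U$ from Lemma A2, let $\varepsilon<m-f^*$, and start in $U$. Apply (7) with $h=D$ and $t=\lfloor e^{\beta D}/(4\Gamma)\rfloor$. With probability at least $1/2$, the search stays below $m+D$ up to time $t$. On this event $T_\varepsilon>t$, by Lemma A2. ∎

## D Proofs of the Theorems in Section 3.2

### D.1 Proof of Theorem 4

Divide time into *epochs* $[t_i,t_{i+1})$, $i\ge0$, the maximal intervals on which $\lfloor Q_t\rfloor$ has a constant value $k_i$. Then $k_i\ge i$. Put $n_i=t_{i+1}-t_i$, and write $\beta_i,E_i,\Gamma_i$ for the values at $Q=k_i$.

On $[t_i,t_{i+1}]$ the search agrees with one frozen at $k_i$: after the epoch ends, continue at resolution $k_i$ with acceptance probability $a_\alpha(u)$. Lemmas A3 and A4 therefore apply inside each late epoch. The next lemma joins the epochs, whose lengths may be arbitrary.

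**Lemma A5.** *Fix a base level $m$, a gap $\gamma$, and $0<\varepsilon\le\gamma/2$. There are numbers $\eta_i\to0$ with the following property. Condition on the history up to a time $s\ge t_i$ at which $f(X_s)\le m+\varepsilon/2$. Then*
$$\mathbb P\big(f(X_{t_l})>m+\varepsilon\text{ for some }t_l\ge s\big)\le\eta_i,\qquad\sup_{t\ge s}\mathbb P\big(f(X_t)>m+\varepsilon\big)\le\eta_i.$$

*Proof.* Call a time *low* if $f\le m+\varepsilon/2$ at that time, *high* if $f\ge m+\gamma$, and *middle* otherwise. Call $t\ge s$ *good* if $f(X_t)\le m+\varepsilon$ and the last non-middle time in $[s,t]$ is low. The time $s$ is good.

Let $s\le t'\le t$ with $t',t\in[t_l,t_{l+1}]$ and $l$ large. Suppose $t'$ is good and $t$ is not. There are two cases.

In the first case, the last non-middle time in $[s,t]$ is high. This time comes after $t'$, because $t'$ is good. Every visit to $N_O$ is a low time, since $1/\log k_l\le\varepsilon/2$. By (8), applied from time $t'$, this case has probability at most $\Gamma_le^{-\beta_l\gamma/2}$.

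In the second case, the last non-middle time is low and $f(X_t)>m+\varepsilon$. Put $w=\lfloor\varepsilon l/4\rfloor$. The $w$ steps before $t$ occur at times at least $t_l-w\ge t_{l-w}$, so their resolution is at least $l/2$. Together they can raise $f$ by at most $2w/l\le\varepsilon/2$. Hence the times $t-w,\dots,t$ all come after $s$ and are all middle.

At a middle time the current cell has $m_j\le m$. By Lemma A1, the next time is low with probability at least $p=c_0(\varepsilon/2)^n$. The second case therefore has probability at most $(1-p)^w$.

Apply these bounds successively to $s$, the later epoch boundaries, and, for the second assertion, the final time $t$. Each epoch is used at most once. For large $i$ we may take
$$\eta_i=\sum_{l\ge i}\Big(\Gamma_le^{-\beta_l\gamma/2}+(1-p)^{\lfloor\varepsilon l/4\rfloor}\Big),$$
which tends to zero. ∎

**Convergence.** Take $m=f^*$, and write the bound of Lemma A3 as $\mathbb E\tau\le e^{D\beta+C_1E}$. Let $C\ge C_1+2$. Since $\beta$ and $E$ are increasing, the hypothesis gives $\sum_in_ie^{-D\beta_i-CE_i}=\infty$. Since $\sum_ie^{-E_i}<\infty$, infinitely many epochs satisfy
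$$n_i\ge e^{D\beta_i+(C_1+1)E_i}.$$

By Markov's inequality, the search visits $N_O$ during such an epoch with probability at least $1-e^{-E_i}$. For large $i$, that visit has $f\le f^*+\varepsilon/2$. Lemma A5, applied at the first such visit, gives
$$\limsup_{t\to\infty}\mathbb P\big(f(X_t)>f^*+\varepsilon\big)\le e^{-E_i}+\eta_i.$$
Letting $i\to\infty$ along these epochs proves convergence.

**Trapping.** Take $m,\gamma,U$ from Lemma A2, and put $\varepsilon=\gamma/2$. Write the factor in (7) as $\Gamma=e^{C_2E}$, and let $C\ge C_2+1$. In a late epoch we have $D\beta(Q_t)\le D\beta_l+E_l$, because $\beta(k+1)-\beta(k)=O(\log k)$. The hypothesis therefore gives $\sum_ln_l\Gamma_le^{-D\beta_l}<\infty$.

Suppose $X_{t_i}\in U$. Apply Lemma A5, and then (7) with $h=D$ in each epoch. The conditional probability of ever reaching $m+D$ is at most
$$\eta_i+\sum_{l\ge i}\big(\Gamma_le^{-\beta_l\gamma/2}+n_l\Gamma_le^{-D\beta_l}\big).$$
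This is below $1/2$ for large $i$, so the search is trapped by Lemma A2. ∎

### D.2 Proof of Theorem 5

In the first part, $\beta(Q_t)=(1+o(1))(\log t)/c$ and $E(Q_t)=o(\log t)$. Both series in Theorem 4 have terms $t^{-D/c+o(1)}$, and the claim follows.

In the second part, put $g_t=\log\log t+\alpha\log\log\log t+A$, so that $Q_t=\log t/(Dg_t)$. Then
$$\log Q_t=\log\log t-\log\log\log t-\log D+o(1),\qquad\log\log Q_t=\log\log\log t+o(1).$$
Hence
$$\lambda(Q_t)=g_t-A-\log D+o(1),\tag{10}$$
and
$$D\beta(Q_t)\pm CQ_t=\Big(1+\frac{-A-\log D\pm C/D+o(1)}{g_t}\Big)\log t.$$
The series $\sum_tt^{-1-\kappa/g_t}$ diverges for $\kappa\le0$. It converges for $\kappa>0$, since then $t^{-\kappa/g_t}\le(\log t)^{-2}$ for large $t$. Thus $A_0=|\log D|+C/D$ works. ∎

### D.3 Proof of Theorem 6

Take $m,\gamma,U$ from Lemma A2, and let
$$Z=\{x\in\mathcal X:\ m+\gamma/8<f(x)<m+\gamma\}.$$
Let $\mathcal A_t$ be the event that $f(X_t)\le m+\gamma/2$ and that, for some $T>t$, we have $X_{t+1},\dots,X_{T-1}\in Z$ and $f(X_T)\ge m+\gamma$.

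For large $t$, no floor at resolution $Q=Q_t$ meets $Z$. Lemma 1, applied from time $t$ with $\alpha=0$, gives
$$\mathbb P(\mathcal A_t\mid\text{history up to }t)\le\Gamma e^{-\beta(Q_t)\gamma/2}\le\exp\big(-\tfrac\gamma3Q_t\log Q_t\big).\tag{11}$$

Suppose $X_{t_0}\in U$ and the search later reaches $m+\gamma$, first at time $T$. Then $\mathcal A_t$ occurs at the last time $t\in[t_0,T)$ with $f(X_t)\le m+\gamma/8$. Take $d_0=\gamma/3$. For large $t_0$, the sum of (11) over $t\ge t_0$ is below $1/2$. Since $\gamma\le D$, the search is trapped.

If $1/Q_t=o(\log\log t/\log t)$, then $Q_t\log Q_t/\log t\to\infty$, so the series converges. ∎

### D.4 Proof of Theorem 7

We keep the notation of D.3 and condition on the history up to a large time $t_0$ with $X_{t_0}\in U$. The idea is that an attempt to climb requires a rounding threshold to move past the current value. Each threshold sweeps over each level at most once.

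**A density bound.** By Lemma A1, from any point of $Z$ the search moves with probability at least $p=c_0(\gamma/8)^n$. For a Borel set $F\subset Z$, this gives
$$\mathbb P(X_{t+1}\in F)\le C\operatorname{vol}F+(1-p)\,\mathbb P(X_t\in F).$$
Since $X_{t_0}\notin Z$, we obtain
$$\mathbb P(X_t\in F)\le(C/p)\operatorname{vol}F\qquad(t\ge t_0).\tag{12}$$

**Counting attempts.** For $j\ge1$, the rounding threshold $\theta_j(t)=(j-\frac12)/Q_t$ is nonincreasing in $t$. Under plain rounding,
$$f(X_{t-1})<\theta_j(t-1)\quad\Longrightarrow\quad f(X_t)<\theta_j(t-1).\tag{13}$$
For $t>t_0$, let
$$\mathcal B_{j,t}=\{X_t\in Z,\ \ \theta_j(t)\le f(X_t)<\theta_j(t-1)\}.$$
For fixed $j$, the intervals $[\theta_j(t),\theta_j(t-1))$ are disjoint. So (12) gives $\sum_t\mathbb P(\mathcal B_{j,t})\le C$. Moreover, $\mathcal B_{j,t}$ is empty unless $Q_t\ge(j-\frac12)/(m+\gamma)$.

**Every escape contains an attempt.** Suppose the search reaches $m+\gamma$, first at time $T>t_0$. Let $s\in[t_0,T)$ be the last time with $f(X_s)\le m+\gamma/8$. Choose $j\ge1$ with
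$$m+\gamma/8<\theta_j(s)\le m+\gamma/8+1/Q_s\le m+\gamma/2.$$
Let $t\in(s,T]$ be the first time after $s$ with $f(X_t)\ge\theta_j(t)$. By (13), $f(X_t)<\theta_j(t-1)\le m+\gamma/2$. Thus $t<T$, and both $\mathcal B_{j,t}$ and $\mathcal A_t$ occur.

The bound (11) is at most $e^{-Q_t}$ for large $t$. The probability of ever reaching $m+\gamma$ is therefore at most
$$\sum_{j\ge1}\sum_{t>t_0}\mathbb P(\mathcal B_{j,t})\,e^{-Q_t}\le C\sum_{j\ge1}\exp\Big(-\max\Big(Q_{t_0},\ \frac{j-1/2}{m+\gamma}\Big)\Big).$$
This tends to zero as $t_0\to\infty$, so the search is trapped by Lemma A2. ∎

## E Proof of the Theorem in Section 4

### E.1 Proof of Theorem 8

Put $B=\max(A,0)+2$, $L=8e^B$ and $f=f_L$. For large $Q$, let $\kappa=\lambda(Q)+B$ and $V=e^{\kappa Qf}$.

Consider a step at resolution at least $Q$ from a point of the rising ramp with $1+\Delta<f<2-\Delta$. With probability at least $1/4$, the candidate lies in $[0,1]$, and it is then accepted. Such moves contribute at most $-\frac14(1-e^{-\kappa})\le-\frac18$ to the relative drift of $V$.

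Each of the three tests accepts a rise $u\Delta$ with probability at most $a_\alpha(u)$, where $\alpha\in\{0,1,2\}$. Uphill moves therefore contribute at most
$$\frac1{2LQ}\int_0^1(1-u)^\alpha e^{\kappa u}\,du\le\frac{\alpha!\,e^\kappa}{2LQ\,\kappa^{\alpha+1}}\le\frac{e^B}L=\frac18 .$$
Thus $V(X_t)$ is a supermartingale on this part of the ramp.

A search started in $(0,1)$ remains there up to any time $t_0$ with positive probability. To obtain a value below $1$, it must first reach the plateau at height $2$. Let $t\ge t_0$ be the last earlier time with $f(X_t)\le1+1/Q_t$. Then $f(X_{t+1})\le1+2/Q_t$, and the search climbs to $2-1/Q_t$ without returning to $\{f\le1+1/Q_t\}$.

For each fixed $t$, the maximal inequality with $Q=Q_t$ bounds the probability of this event by $e^{-\kappa(Q_t-3)}$. By (10) with $D=1$, we have $\kappa\ge g_t+2+o(1)$. Also $\kappa=o(Q_t)$. For large $t$, it follows that
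$$e^{-\kappa(Q_t-3)}\le e^{-Q_t(g_t+1)}=t^{-1-1/g_t}.$$
This is summable, so for large $t_0$ the search never reaches the plateau with positive probability. It then has $f(X_t)\ge1$ for all $t$. ∎
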